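# The size of the last program: convergence and bloat in the iterative model of genetic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterative algorithms that read random examples, from an arbitrary unknown distribution on the integers, and must eventually stay on one almost surely correct program. Size is measured on an optimal universal machine. The algorithm is told that some program of size at most $s$ is almost surely correct; that program may be slow, and may diverge outside the support. We show that, in the worst case, success with probability $p>1/2$ takes final programs of size $\Theta(2^s)$, and success with probability $1/(k+1)<p<1/k$ takes size $\Theta(s^{1-1/k}2^{s/k})$. If no growth is allowed, the best success probability is $\Theta(1/s)$. The halting problem removes the growth entirely, and an oracle that does not compute it changes none of these bounds.

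## 1 Introduction

Teytaud [17] models genetic programming (GP) as an endless loop that reads a random example $(x_m,f(x_m))$ and proposes a program $O_m$. His Theorem 2 assumes that $f$ has finite expected running time. It shows that minimizing a combination of size and average time makes the $O_m$ eventually correct with probability one, and makes their fitness converge. It does not say that the programs stop changing, and it controls size only jointly with speed.

We ask what it costs, in size alone, to make the programs stop changing. As with the size limits used in GP, we give the algorithm a bound $s$ such that some program of size at most $s$ is correct. It is then easy to propose programs of size at most $s$ that are eventually all correct. Staying on one of them is another matter.

The closest earlier work is on identification in the limit [11] of a total function from its whole graph. There, a bound on program size suffices for convergence, by *amalgamation*: one outputs a program that runs all unrefuted candidates in parallel [10, 12]. Freivalds, Botuscharov and Wiehagen [8] asked how large the final program must be in terms of the bound. They showed that small bounds on it are achievable in a wide class of numberings; see also [9]. Without a known bound, asking for nearly minimal programs restricts what can be learned (see [2]). Pitt [15] found that, with no size constraint, the power of randomized learners changes at the success probabilities $1/k$. Learning arbitrary programs from random examples is studied in [16], and from restricted sets of inputs in [13].

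Teytaud's model differs from that of [8] in that correctness is required only on the unknown support of the distribution. This changes the answer from $s+O(1)$ to an exponential. To our knowledge, the bounds below are new. We consider four questions.

- **How large must the final program be?** For success probability $p>1/2$, the answer is $\Theta(2^s)$. Amalgamation, with one bit for every program of size at most $s$, is optimal. The lower bound already holds for targets that are finite tables, which satisfy Teytaud's running-time hypothesis, and even if the algorithm is given the code of the target.
- **Does accepting failures help?** It does, by steps. For every fixed $p\in(0,1]$ the size is $2^{s/\lfloor 1/p\rfloor}$ up to a factor polynomial in $s$. We find its exact order unless $p\in\{1/2,1/3,\dots\}$. For $s\le L\le 2^s$, the best probability of staying within size $L$ is $\Theta(\log(2L/s)/s)$.
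- **Is a population as good as several runs?** No. Converging with probability above $1/2$ to a population of $k$ programs, one of them correct, takes size $\Theta(2^s/k)$ for fixed $k$. If only one of $k$ parallel runs has to converge, size $O(s^{1-1/k}2^{s/k})$ is enough for any fixed confidence below one.
- **Which Turing degrees help?** Exactly those above $0'$. In contrast, every high oracle suffices to identify all total computable functions when size is unconstrained [1]. Brattka [4] found the threshold $0'$ for a related finite-time problem.

## 2 Framework and notations

Programs compute partial functions on $\mathbb N$ and can be simulated step by step. Logarithms are in base 2, and $K$ is the halting set. We assume two properties of the size $|g|\ge1$ of a program $g$.

- **(S1)** At most $2^l$ programs have size at most $l$, and their list is computable from $l$.
- **(S2)** For every partial computable $\Phi(w,x)$, with $w$ a binary string, one can compute from $w$ a program for $\Phi(w,\cdot)$ of size at most $\operatorname{length}(w)+c_\Phi$.

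Both hold for the binary programs of an optimal universal machine, with size equal to length plus one. Constants may depend on this machine, and $s$ is always large enough.

A *problem* is a pair $(f,\mu)$, where $\mu$ is a distribution on $\mathbb N$ and the program $f$ halts on the support of $\mu$. A program is *wrong at $x$* if it does not return $f(x)$ on $x$; this includes not halting. It is *correct* if it is wrong at no point of the support. An *$s$-problem* is a problem that has a correct program of size at most $s$.

In round $m$, an *iterative algorithm* reads $(x_m,y_m)$, where the $x_m$ are independent with law $\mu$ and $y_m=f(x_m)$. It may toss coins, and then outputs a program $O_m$. Each round must end with probability one, whatever the examples are. The algorithm may depend on $s$ and on the other parameters below. It *settles on* $g$ if $O_m=g$ for all large $m$. It *succeeds within size $L$* if it settles on a correct program of size at most $L$. We study two quantities:

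- $B_p(s)$ is the least $L$ such that some algorithm succeeds within size $L$, with probability at least $p$, on every $s$-problem;
- $\pi(s,L)$ is the supremum of the $p$ for which there is such an algorithm.

Put $N=2^s$. List the programs of size at most $s$ as $g_1,\dots,g_N$, with repetitions if necessary. Let $R$ be the set of indices of the correct ones, and $r=|R|$.

Let $\ell_m(j)$ be the largest $\ell\le m$ such that, for each $i\le\ell$, the program $g_j$ returns $y_i$ on $x_i$ within $m$ steps. The index $j$ is *active* in round $m$ if $\ell_m(j)>\ell_{m-1}(j)$. A program is *refuted* in round $m$ if, for some $i\le m$, it returns a value other than $y_i$ on $x_i$ within $m$ steps.

For a finite set $Q$ of programs or indices, $\mathrm{Race}_m(Q)$ is the amalgam of the members of $Q$ that are not refuted in round $m$. It runs them in parallel and returns the first value found. By (S2), its size is at most a constant plus the length of the description we use for this unrefuted subset.

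Almost surely every point of the support appears among the $x_m$. In Sections 3 and 4 we work on this event, where two facts hold.

- **(F1)** The index $j$ is active infinitely often, that is $\ell_m(j)\to\infty$, if and only if $j\in R$.
- **(F2)** If $Q$ is fixed and contains a correct program, then $\mathrm{Race}_m(Q)$ is eventually constant and correct. Indeed, the members that are never refuted include the correct one, and none of them returns a false value on the support.

Section 3 collects cases with no bloat. Section 4 gives the algorithms, and Section 5 gives the matching lower bounds. Section 6 concludes.

## 3 Standard cases: no bloat

The following proposition locates the difficulty. We claim no novelty for it: part (b) is a variant of the argument in [17], and part (c) is in the line of [8].

**Proposition 1.** *On $s$-problems, each of the following can be achieved with probability one.*

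*(a) All outputs have size at most $s$, and all but finitely many are correct.*

*(b) Success within size $s$, if some correct program of size at most $s$ has finite expected running time.*

*(c) Success within size $s+O(1)$, if the support of $\mu$ is $\mathbb N$.*

*(d) Success within size $s$, with $K$ as an oracle.*

**Proof.** When a rule below selects nothing, output $g_1$.

(a) Output a $g_j$ maximizing $\ell_m(j)$, and use (F1).

(b) Call a pair of integers $(\tau,j)$ valid in round $m$ if, for each $m'\le m$, the program $g_j$ reproduces the first $m'$ examples in total time at most $\tau m'$. An invalid pair stays invalid. By the strong law of large numbers, some pair stays valid forever, and the program of any such pair is correct. Output $g_j$ for the lexicographically first valid pair with $\tau\le m$.

(c) The sequences $(g_j(0),\dots,g_j(n-1))$ with all entries defined form a computably enumerable (c.e.) tree, which is a union of $N$ chains. Enumerate it, parents first, and give the root colour 1. A first child inherits the colour of its parent; any other child gets the next unused colour. The number of colours in use equals the current number of leaves, so it is at most $N$.

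Each colour class is a chain, and so defines a partial function with a program of size $s+O(1)$. Colours never decrease along a path. Along the path $(f(0),f(1),\dots)$ they are therefore eventually constant, and the program of the final colour computes $f$. Output the program for the colour of the longest enumerated node that the examples show to be on this path.

(d) Output the first $g_j$ that halts with the right value on all examples seen. □

## 4 Iterative algorithms that settle

The algorithm of Proposition 1(a) may keep changing because several programs are correct. If few are correct, we can collect them all. If many are, we first discard most candidates at random, as in the isolation technique of Valiant and Vazirani [18]. The collection is done by the following rule, known in paging as flush-when-full.

**Algorithm 1.** $\mathrm{Select}(S,t)$, for $S\subseteq\{1,\dots,N\}$ and $t\ge1$.

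```
Q ← ∅
for m = 1, 2, ... do
    read (x_m, y_m)
    for each j in S that is active in round m do
        if j ∉ Q then
            if |Q| = t then Q ← ∅
            Q ← Q ∪ {j}
    if t = 1 and Q = {j} then output g_j else output Race_m(Q)
```

For integers $\lambda,\rho\ge2$ and $i\ge0$, let $P_i$ be the following algorithm. It puts each index in $S$ independently with probability $q_i=\min(1,\lambda\rho^{-i})$, and then runs $\mathrm{Select}(S,2\lambda\rho)$.

**Lemma 1.** *If $1\le|S\cap R|\le t$, then $\mathrm{Select}(S,t)$ succeeds within size $ts+O(\log s)$, and within size $s$ when $t=1$. If $\rho^i\le r\le\rho^{i+1}$, then $P_i$ succeeds within size $2\lambda\rho s+O(\log s)$ with probability at least $1-2e^{-\lambda/3}$.*

**Proof.**

1. By (F1), after some round only members of $S\cap R$ are inserted. If $Q$ is emptied after that round, then $Q\subseteq S\cap R$ from then on. Emptying it again would require $t+1$ distinct members of $S\cap R$.
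2. So $Q$ is emptied finitely often, and it otherwise only grows. It is thus eventually constant, and by (F1) it then contains $S\cap R$.
3. For $t=1$ this gives the claim. Otherwise apply (F2), describing the amalgam by $s$ and at most $t$ indices of $s$ bits.
4. Now consider $P_i$ and put $X=|S\cap R|$. If $q_i=1$, then $1\le X=r\le\lambda\rho$. Otherwise $X$ is binomial with mean in $[\lambda,\lambda\rho]$. Chernoff's bound then gives $0<X<2\,\mathbb EX$ with probability at least $1-2e^{-\lambda/3}$. □

**Theorem 1 (Upper bounds).** *Fix $k\ge2$.*

*(a) $B_1(s)\le2^s+O(1)$.*

*(b) For fixed $p<1/k$, $B_p(s)=O(s^{1-1/k}2^{s/k})$.*

*(c) $B_{1/k}(s)=O(s^2\,2^{s/k})$.*

*(d) Uniformly for $s\le L\le2^s$, $\pi(s,L)=\Omega(\log(2L/s)/s)$.*

**Proof.** (a) Output $\mathrm{Race}_m(\{1,\dots,N\})$, described by one bit per index.

(b) Choose a constant $\lambda$ such that $1/\lambda$ and $2e^{-\lambda/3}$ are at most $1-kp$. Put $\rho=\lceil(N/s)^{1/k}\rceil$.

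1. By Lemma 1, if $r\le\rho^{k-1}$ then one of $P_0,\dots,P_{k-2}$ succeeds with probability at least $kp$, within size $O(\rho s)=O(s^{1-1/k}2^{s/k})$.
2. For $r\ge\rho^{k-1}$ we use two-point sampling [5]. Identify the indices with the field of $N$ elements, and let $z_1,\dots,z_n$ be its first $n=\lceil\lambda N/\rho^{k-1}\rceil\le N$ elements. Draw $\alpha,\alpha'$ uniformly from the field. Let $P^*$ output $\mathrm{Race}_m(\{\alpha z_i+\alpha':i\le n\})$.
3. The points $\alpha z_i+\alpha'$ are uniform and pairwise independent, and $nr/N\ge\lambda$. By Chebyshev's inequality they all miss $R$ with probability at most $1/\lambda$.
4. The output of $P^*$ is described by $s,\alpha,\alpha'$ and $n$ bits. Its size is $n+O(s)=O(s^{1-1/k}2^{s/k})$.
5. Run one of the $k$ algorithms $P_0,\dots,P_{k-2},P^*$, chosen uniformly.

(c) Put $\rho=\lceil2^{s/k}\rceil$, $\eta=2^{-s-2}/k$ and $\lambda=\lceil3\ln(2/\eta)\rceil=O(s)$. Run each of $P_0,\dots,P_{k-2}$ with probability $1/k-\eta$, and $P_{k-1}$ with the remaining probability. The size bound is that of Lemma 1.

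1. If $r\ge\rho^{k-1}$, the success probability is at least $(1/k+(k-1)\eta)(1-\eta)\ge1/k$.
2. If $r<\rho^{k-1}$, one of the first $k-1$ algorithms contributes at least $(1/k-\eta)(1-\eta)\ge1/k-2\eta$.
3. In that case $P_{k-1}$ also contributes. It draws a given member of $R$ with probability $q_{k-1}\ge2^{-s}$. Independently, by Markov's inequality, it draws fewer than $2\lambda\rho$ other members with probability at least $1/2$. Its contribution is thus at least $2^{-s-1}/k=2\eta$.

(d) Suppose first that $L<48s$. Choose $i$ uniformly in $\{1,\dots,s+1\}$, put each index in $S$ independently with probability $q=2^{-i}$, and run $\mathrm{Select}(S,1)$. For one value of $i$ we have $1/4<qr\le1/2$, and then
$$\Pr(|S\cap R|=1)\ge qr(1-qr)\ge1/8 .$$
So we succeed within size $s$ with probability at least $1/(8(s+1))$.

If $L\ge48s$, take $\lambda=6$ and $\rho=\lfloor L/(24s)\rfloor$. Run $P_i$ for a uniform $i$ with $0\le i<\lceil s/\log\rho\rceil$. By Lemma 1 we succeed within size $L/2+O(\log s)\le L$, with probability at least $\log\rho/(4s)$. Finally $\rho^8\ge2L/s$. □

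## 5 Unavoidable bloat

We construct short programs that a program of size $L$ can imitate only in small numbers. An algorithm that has settled on such a program can then be made wrong without noticing. We repeat this $k$ times, each time on a new part of its probability space.

Identify inputs, by a computable bijection, with triples $x=\langle T,g,d\rangle$. Here $T$ is a finite set of binary strings, $g$ is a program and $d\in\mathbb N$.

**Definition 1 (Traps).** *Given $x=\langle T,g,d\rangle$, run the computation of $g$ on $x$ in parallel with a fixed enumeration of $K$. The input $x$ is a* trap *if $g$ returns $1$ before $d$ is enumerated. (This includes the case where $g(x)=1$ and $d\notin K$.) The program $g$* follows *$T$ if $\langle T,g,d\rangle$ is a trap for some $d$.*

For a binary string $u$ and $x=\langle T,g,d\rangle$, define
$$h_u(x)=\begin{cases}1&\text{if }u\in T,\\ 0&\text{if }u\notin T\text{ and }x\text{ is a trap},\\ 1&\text{if }u\notin T,\ x\text{ is not a trap, and }d\in K,\end{cases}$$
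and let $h_u(x)$ diverge otherwise. This is partial computable in $(u,x)$. By (S2), $h_u$ has a program of size at most $\operatorname{length}(u)+c$, for a constant $c$.

Fix $L\ge s$ and $0<\varepsilon<1$, and define
$$M_0=2,\qquad n_i=\left\lceil\frac{4L}{\varepsilon\log M_{i-1}}\right\rceil,\qquad M_i=n_iM_{i-1}. \tag{1}$$
Until the end of the proof of Theorem 2 we assume that
$$k\ge1\quad\text{and}\quad M_k\le2^{s-c}. \tag{2}$$
Then $n_i\ge4$ for $i\le k$, and $M_1\ge8L\ge128$. Let $U$ be a set of $M_k$ strings of length $s-c$, so that $|h_u|\le s$ for $u\in U$. Let $G$ be the set of programs of size at most $L$.

**Lemma 2 (A program follows few children).** *There are a set $W\subset U$ and a tree of depth $k$, whose nodes are nonempty subsets of $U$, with the following properties.*

- *The root is $U\setminus W$, and each node of depth $i-1<k$ is partitioned into $n_i$ children.*
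- *If $g\in G$ follows no subset of $W$, then $g$ follows at most $\varepsilon n_i$ children of each node of depth $i-1$.*

**Proof.**

1. Label $U$ by a uniformly random bijection with $\{0,1\}\times[n_1]\times\dots\times[n_k]$, where $[n]=\{1,\dots,n\}$. A *block of level $i$* consists of the strings whose labels have a given prefix of length $i+1$. There are $M_i$ such blocks. Let $W$ be the block with prefix $0$. The nodes of the tree are the blocks whose prefix starts with $1$.

2. Fix $g\in G$ and the prefix $v$ of a node of depth $i-1$. Put $M=M_{i-1}$ and $a=\lceil4L/\log M\rceil$. If the second property fails for $g$ and $v$, then $g$ follows no block of level $i$ inside $W$, and follows at least $a$ children of $v$.

3. Condition on the unordered partition of $U$ into blocks of level $i$. The prefixes are then assigned to these blocks by a uniform bijection. The number $F$ of these blocks that $g$ follows is now fixed.

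4. Suppose $F\ge2L$. Half of the prefixes start with $0$. So the probability that none of the $F$ blocks lies in $W$ is at most $2^{-F}\le2^{-2L}$.

5. Suppose $F<2L$. For $i=1$ we have $a=4L>F$, so failure is impossible. For $i\ge2$, any $a$ given blocks are all children of $v$ with probability at most $(n_i/M_i)^a=M^{-a}$. Since $M\ge128$, we have $(e/2)\log M\le\sqrt M$. The failure probability is therefore at most
$$\binom FaM^{-a}\le\left(\frac{2eL}{aM}\right)^a\le\left(\frac{e\log M}{2M}\right)^a\le M^{-a/2}\le2^{-2L}.$$

6. There are at most $2^L$ programs in $G$, and fewer than $2^s\le2^L$ internal nodes. By the union bound, some labelling has no failure. □

Fix such a set $W$ and such a tree. Call $g\in G$ *exposed* if it follows a subset of $W$. For each exposed $g$, choose one trap $\langle T,g,d\rangle$ with $T\subseteq W$, and let $Z$ be the finite set of the chosen traps. Our target is
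$$f(x)=0\ \text{ for }x\in Z,\qquad f(x)=1\ \text{ otherwise}. \tag{3}$$
For a node $T$ and $d\in\mathbb N$, put
$$X(T,d)=\{\langle T,g,d\rangle:\ g\in G,\ g\text{ does not follow }T\}.$$
This set contains no trap, so $f=1$ on it. It is computable from $(T,d)$, because we need the relation "follows" for only finitely many pairs. The definitions give three properties.

- **(P1)** Each exposed program is wrong at some point of $Z$. Each $h_u$ with $u\in U\setminus W$ agrees with $f$ on $Z$.
- **(P2)** If $d\in K$, every $h_u$ agrees with $f$ on $X(T,d)$.
- **(P3)** If $d\notin K$, each $h_u$ with $u\in T$ agrees with $f$ on $X(T,d)$. Each $g\in G$ that does not follow $T$ is wrong at the point $\langle T,g,d\rangle$ of this set.

The next lemma says that an algorithm that has settled cannot tell (P2) from (P3). It is a form of the locking argument of Blum and Blum [3]. Baire category is used in a similar way for statistical tests by Dembo and Peres [7].

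For nonempty $D\subseteq\mathbb N$, let $\mathcal P(D)$ be the set of distributions with support contained in $D$. It is a complete metric space for the total variation distance $\|\cdot\|$. Call a distribution *simple* if it has finite support and rational weights. The simple members of $\mathcal P(D)$ are dense, and those with support exactly $D$ form a dense $G_\delta$ set.

Fix an iterative algorithm with an oracle $Y$. For a finite set $H$ of programs, let $\sigma(\mu,H)$ be the probability that it settles on a member of $H$ on the problem $(f,\mu)$.

**Lemma 3 (Locking).** *Assume that $Y$ does not compute $K$. Let $D$ be a nonempty c.e. set. Let $X_d$ be finite sets, computable from $d$, with $X_d\subseteq D$ for all $d\in K$. Let $\theta$ be rational, and suppose that $\sigma(\mu,H)>\theta$ for all $\mu$ in a non-meagre subset of $\mathcal P(D)$. Then there are $d\notin K$ and a nonempty open set $V\subseteq\mathcal P(D\cup X_d)$ such that $\sigma(\mu,H)\ge\theta$ for all $\mu\in V$.*

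**Proof.**

1. For $m\le m'$, put $\sigma_{m,m'}(\mu)=\Pr(O_m=\dots=O_{m'}\in H)$. This depends on only $m'$ examples, so it is continuous in $\mu$. For simple $\mu$ it is a real number uniformly computable from $Y$, since each round ends with probability one.

2. Let $C_m$ be the set of $\mu$ such that $\sigma_{m,m'}(\mu)\ge\theta$ for all $m'\ge m$. This set is closed, and the set of simple distributions outside it is c.e. in $Y$. We have $\sigma(\mu,H)=\sup_m\inf_{m'}\sigma_{m,m'}(\mu)$. So $\sigma(\mu,H)\ge\theta$ on each $C_m$, and every $\mu$ with $\sigma(\mu,H)>\theta$ lies in some $C_m$.

3. The closed sets $C_m$ thus cover a non-meagre subset of $\mathcal P(D)$. One of them contains a ball $\{\mu\in\mathcal P(D):\|\mu-\nu\|<\delta\}$, with $\nu\in\mathcal P(D)$ simple and $\delta>0$ rational. Fix this $m$.

4. Put $V_d=\{\mu\in\mathcal P(D\cup X_d):\|\mu-\nu\|<\delta\}$. Let $J$ be the set of $d$ such that $V_d$ contains a simple distribution outside $C_m$. By step 2, $J$ is c.e. in $Y$. For $d\in K$, the set $V_d$ is the ball of step 3, so $J\cap K=\emptyset$.

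5. If $J$ were the whole complement of $K$, then $Y$ would compute $K$. So some $d$ lies outside $J\cup K$. For this $d$, the closed set $C_m$ contains a dense subset of $V_d$, and hence all of $V_d$. Take $V=V_d$. □

**Theorem 2 (Lower bound).** *Let $L\ge s$, with $s$ larger than a constant. Assume (2), and let $f$ be the finite table (3). Let*
$$p>\frac1{1+k(1-\varepsilon)} .$$
*For every iterative algorithm, with any oracle that does not compute $K$, there is a distribution $\mu$ such that $(f,\mu)$ is an $s$-problem on which the algorithm succeeds within size $L$ with probability less than $p$.*

**Proof.** Suppose that some algorithm succeeds with probability at least $p$ on all $s$-problems with target $f$. Choose a rational $\beta$ with $0\le\beta<(1-\varepsilon)p$ and $k\beta+p>1$.

For $i=0,\dots,k$ we construct a node $T_i$ of depth $i$, a c.e. set $D_i\supseteq D_0$, a set $H_i\subseteq G$ containing all exposed programs, and a nonempty open set $V_i\subseteq\mathcal P(D_i)$. They will satisfy:

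- **(I1)** every $h_u$ with $u\in T_i$ agrees with $f$ on $D_i$;
- **(I2)** every member of $H_i$ is wrong at some point of $D_i$;
- **(I3)** $\sigma(\mu,H_i)\ge i\beta$ for all $\mu\in V_i$.

*Step 1: the start.* Let $T_0$ be the root, and let $H_0$ be the set of exposed programs. Put
$$D_0=Z\cup\bigcup_{T\text{ a node}}\ \bigcup_{d\in K}X(T,d),\qquad V_0=\mathcal P(D_0).$$
The set $D_0$ is c.e. It is nonempty, because a program for the constant $0$ belongs to $G$ and follows no set. Properties (P1) and (P2) give (I1) and (I2), and (I3) is trivial.

*Step 2: success needs other programs.* Given stage $i$, let $V_i^*$ consist of the members of $V_i$ whose support is exactly $D_i$. By Baire's theorem this set is non-meagre. For $\mu\in V_i^*$, the pair $(f,\mu)$ is an $s$-problem by (I1), and no member of $H_i$ is correct by (I2). Hence
$$\sigma(\mu,G\setminus H_i)\ge p\qquad\text{for all }\mu\in V_i^*. \tag{4}$$

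*Step 3: choosing a child.* Suppose $i<k$. For each child $T$ of $T_i$, put
$$H^T=H_i\cup\{g\in G:\ g\text{ does not follow }T\}.$$
The members of $G\setminus H_i$ are not exposed. By Lemma 2, each of them belongs to $H^T$ for at least a fraction $1-\varepsilon$ of the children $T$. Average over the children, using (I3) and (4). For each $\mu\in V_i^*$ we get a child $T$ with
$$\sigma(\mu,H^T)\ge i\beta+(1-\varepsilon)p>(i+1)\beta .$$
There are finitely many children, so a single child $T$ works for a non-meagre set of $\mu$.

*Step 4: the next stage.* Apply Lemma 3 with $D=D_i$, $X_d=X(T,d)$, $H=H^T$ and $\theta=(i+1)\beta$. This is allowed because $X(T,d)\subseteq D_0$ for $d\in K$. We obtain some $d\notin K$ and an open set $V$. Put
$$T_{i+1}=T,\qquad D_{i+1}=D_i\cup X(T,d),\qquad H_{i+1}=H^T,\qquad V_{i+1}=V.$$
Property (P3) preserves (I1) and (I2), and the lemma gives (I3).

*Step 5: the contradiction.* Take any $\mu\in V_k^*$. By (I3) and (4),
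$$1\ge\sigma(\mu,H_k)+\sigma(\mu,G\setminus H_k)\ge k\beta+p>1. \qquad\square$$

**Remark 1.** The target $f$ is a finite table with a default value, so it can be evaluated in bounded time. It does not depend on the algorithm. Giving the algorithm the code of $f$, as in Algorithm 2 of [17], therefore does not affect Theorem 2. On the other hand, the short programs $h_u$ are partial, and we do not claim that $\mu$ is computable. Both are allowed in the model of [17].

**Theorem 3 (The price of settling).** *Assume (S1) and (S2). The following hold as $s\to\infty$, with $p$ and $k$ fixed.*

*(a) If $1/2<p\le1$, then $B_p(s)=\Theta(2^s)$.*

*(b) If $k\ge2$ and $1/(k+1)<p<1/k$, then $B_p(s)=\Theta(s^{1-1/k}2^{s/k})$.*

*(c) If $k\ge2$, then $B_{1/k}(s)$ is $\Omega(s^{1-1/k}2^{s/k})$ and $O(s^2\,2^{s/k})$.*

*(d) Uniformly for $s\le L\le2^s$, $\pi(s,L)=\Theta(\log(2L/s)/s)$.*

*All four statements remain true for algorithms with an oracle that does not compute $K$. With an oracle that computes $K$, success within size $s$ is possible with probability one.*

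**Proof.** Theorem 1 and Proposition 1(d) give the algorithms. It remains to choose the parameters in Theorem 2.

(a)–(c) Let $k\ge1$ and $p>1/(k+1)$. Choose $\varepsilon$ with $p>1/(1+k(1-\varepsilon))$. Put $L=\lfloor\gamma s^{1-1/k}2^{s/k}\rfloor$ for a constant $\gamma>0$. For large $s$ we have $L\ge s$ and $\log L\ge s/(2k)$.

By (1), $n_1\le5L/\varepsilon$. For $i\ge2$ we have $M_{i-1}\ge L$, so
$$n_i\le\frac{5L}{\varepsilon\log L}\le\frac{10kL}{\varepsilon s}.$$
Therefore
$$M_k\le2\left(\frac{10k}{\varepsilon}\right)^k\frac{L^k}{s^{k-1}}\le2\left(\frac{10k\gamma}{\varepsilon}\right)^k2^s .$$
For small enough $\gamma$ this gives (2), and so $B_p(s)>L$.

(d) Take $\varepsilon=1/2$. As long as $M_{i-1}\le2^{s-c}$ we have $n_i\ge2$. So there is a least $\kappa\ge1$ with $M_\kappa>2^{s-c}$. Theorem 2 with $k=\kappa-1$ gives $\pi(s,L)\le2/(\kappa+1)$; for $\kappa=1$ this bound is trivial.

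For $i\le\kappa$ we have $i\le\log M_{i-1}\le L$, so $n_i\le16L/i$. Using $\kappa!\ge(\kappa/e)^\kappa$, we get for large $s$
$$\frac s2\le\log M_\kappa-1\le\kappa\log\frac{16eL}{\kappa}=\kappa\log\frac{16eL}{s}+\kappa\log\frac s\kappa .$$
Since $\log y\le y/4+2$ for all $y>0$, the last term is at most $s/4+2\kappa$. Hence $s/4\le\kappa\log(64eL/s)$, and
$$\pi(s,L)\le\frac{8\log(64eL/s)}{s}. \qquad\square$$

We finally compare three ways of relaxing the demand for a single final program. The second is known as vacillatory identification [6].

**Corollary 1 (Populations and runs).** *Fix $1/2<p\le1$ and let $1\le b\le2^s$. Consider the following requirements, each to be met with probability at least $p$ on every $s$-problem.*

*(i) The algorithm outputs sets of programs. It settles on a set of at most $b$ programs of size at most $L$, one of which is correct.*

*(ii) The outputs eventually stay among at most $b$ correct programs of size at most $L$.*

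*Each requirement forces $L=\Omega(2^s/b)$, and each can be met with $L=2^s/b+O(s)$.*

*(iii) Now fix $k\ge2$ and $k/(k+1)<p<1$. Require that, with probability at least $p$ on every $s$-problem, at least one of $k$ algorithms run in parallel succeeds within size $L$. The least possible $L$ is $\Theta(s^{1-1/k}2^{s/k})$.*

**Proof.** For the lower bound in (i), output the amalgam of the unrefuted members of the current set. For (ii), run Algorithm 1 with $t=b$ on the programs of size at most $L$, calling a program active when it is the current output. The proof of Lemma 1 applies unchanged. In both cases we get $B_p(s)\le bL+O(\log L)$, and Theorem 3(a) concludes.

For the upper bounds, split the indices into $b$ intervals of at most $\lceil N/b\rceil$ elements. Amalgamate each interval, using one bit per index and $O(s)$ further bits. For (i), output all $b$ amalgams. For (ii), output the amalgam of an interval containing an index that maximizes $\ell_m$. Facts (F1) and (F2) give the claims.

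For (iii), run all $k$ algorithms from the proof of Theorem 1(b), with $\lambda$ a large enough constant. Conversely, one of the $k$ algorithms, chosen uniformly, succeeds with probability at least $p/k>1/(k+1)$. The lower bound of Theorem 3 then applies. □

## 6 Conclusion

In the iterative model, with an arbitrary distribution and a known size bound $s$, being eventually correct costs nothing in size. Staying on one program is what causes bloat.

- By Theorem 3, an algorithm that settles with fixed probability above $1/2$ needs, in the worst case, a constant fraction of a bit for every program of size at most $s$. This holds whatever selection, variation or parsimony mechanism it uses, and for every oracle that does not compute $0'$.
- By Corollary 1, a population of $k$ programs only divides this size by $k$. With $k$ runs, of which only one has to settle, the exponent is divided by $k$.
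- By Proposition 1, the bloat disappears, up to an additive constant, if a short correct program has finite expected running time or if the support is $\mathbb N$. The running-time hypothesis of [17] concerns only the target, and does not exclude it.

These are worst-case statements about Turing-complete program spaces. They do not describe the growth observed in particular GP systems (see [14]). At the success probabilities $1/2,1/3,\dots$ we have determined the exponent of $B_p(s)$, but the polynomial factor remains open.
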